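\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage[fleqn]{amsmath}
\usepackage{amsthm,amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\setlist{itemsep=0pt}
\setlist[enumerate]{label={\normalfont(\roman*)}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
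\newcommand{\oi}[2]{\left]#1,#2\right[}
\newcommand{\emp}{\varnothing}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dl}{dl}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title{The Haraux Function and James's Theorem\\
for Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the form given to it by Saint Raymond, James's theorem states that
a function with a surjective subdifferential has relatively weakly
compact sublevel sets. We extend it to monotone operators which have
no potential, with the Haraux function $H_A$ in the role of the
missing function. The hypothesis is an estimate
$H_A(x,y^*)\leq t+\omega(t)$, where $(x,x^*)$ and $(y,y^*)$ lie in the
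graph, $t=\pair{x-y}{x^*-y^*}$, and $\omega$ is a concave modulus.
Subdifferentials satisfy it with $\omega=0$, and angle bounded
operators with $\omega$ linear. In every nonreflexive Banach space,
James's theorem holds for this class if and only if
$\liminf_{t\downarrow0}\omega(t)/t^{2/5}=0$. The positive part follows
from a sharp lower bound on the Haraux function in terms of weak
noncompactness. We deduce that, under this condition, the existence of
warped resolvents forces reflexivity and the solvability of
variational inequalities forces weak compactness.
\end{abstract}

\section{Introduction}
\label{sec:1}

In all that follows, $\XX\neq\{0\}$ is a real Banach space, not
necessarily reflexive, which is paired with its dual $\XX^*$ by
$\pair{\cdot}{\cdot}$. The remaining notation is collected in
Section~\ref{sec:2}.

The \emph{Haraux function} of an operator $A\colon\XX\to2^{\XX^*}$ is
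\begin{equation}
\label{e:H}
H_A\colon\XX\times\XX^*\to[-\infty,+\infty]\colon(x,u^*)\mapsto
\sup_{(y,y^*)\in\gra A}\pair{x-y}{y^*-u^*}.
\end{equation}
Upper bounds on $H_A$ define the classes of $3$ monotone, angle
bounded, and $3^*$ monotone operators \cite{BB75,BH76}. Lower bounds
measure the failure of the inclusion $u^*\in Ax$. Extending an
inequality of Carlier \cite{Car23}, Combettes and Mayrand obtained
such bounds from the \emph{warped resolvent}
$J_A^W=(W+A)^{-1}\circ W$ with kernel $W$.

\begin{proposition}[{\cite[Propositions~5.2 and 5.3]{CM26}}]
\label{p:CM}
Suppose that $\XX$ is reflexive. Let $A\colon\XX\to2^{\XX^*}$, let
$\DD\subset\XX$, let $W\colon\DD\to\XX^*$, let $x\in\DD$, let
$u^*\in\XX^*$, and let $\gamma>0$. If
\begin{equation}
\label{e:warp}
z\in J^W_{\gamma(A-u^*)}x=(W+\gamma A)^{-1}(Wx+\gamma u^*),
\end{equation}
then $H_A(x,u^*)\geq\pair{x-z}{Wx-Wz}/\gamma$.
\end{proposition}

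They ask in \cite[Section~8]{CM26} about nonreflexive spaces. Yang
\cite{Yang26} has shown that their bound in terms of the distance to
the graph remains true there for operators of type (NI), by an
argument in which no resolvent equation has to be solved. The point
$z$ of \eqref{e:warp} is a different matter. It exists for every $u^*$
exactly when $W+\gamma A$ is surjective, and this is where reflexivity
is used. Is reflexivity necessary? For subdifferentials, the answer
comes from James's theorem and its perturbed versions.

\begin{proposition}
\label{p:J}
The following hold:
\begin{enumerate}
\item
\label{p:Ji}
{\em\cite{Jam64}} A nonempty bounded closed convex subset of $\XX$ on
which every $u^*\in\XX^*$ attains its supremum is weakly compact.
\item
\label{p:Jii}
{\em\cite{SR13,Moo17}} Let $\varphi\colon\XX\to\left]-\infty,+\infty\right]$
be proper and such that $\ran\partial\varphi=\XX^*$. Then the sublevel
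sets of $\varphi$ are relatively weakly compact.
\end{enumerate}
\end{proposition}

The supercoercive case of \ref{p:Jii} is due to Orihuela and Ruiz
Gal\'an \cite{OR12}. These results raise the question of replacing
$\partial\varphi$ by a monotone operator; see \cite{COR13}, and
\cite[Problems~3.20 and 3.22]{Yao14} for related problems. Some linear
cases are treated in \cite[Section~3.2]{Yao14}. The known proofs of
Proposition~\ref{p:J} rest on the successive minimization of a convex
function, and we know of no version for nonlinear operators without a
potential.

Our objective is to prove such a version and to find its exact range
of validity in terms of the Haraux function. We consider the monotone
operators which satisfy, for all $(x,x^*)$ and $(y,y^*)$ in $\gra A$,
\begin{equation}
\label{e:ab}
H_A(x,y^*)\leq\pair{x-y}{x^*-y^*}
+\omega\bigl(\pair{x-y}{x^*-y^*}\bigr),
\end{equation}
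where $\omega$ is a concave modulus. Suppose that
\begin{equation}
\label{e:sub}
\liminf_{t\downarrow0}\frac{\omega(t)}{t^{2/5}}=0,
\end{equation}
and that $\ran A$ contains the open ball of center $u^*$ and radius
$R$. We show that every nonempty bounded set $C\subset\XX$ satisfies
\begin{equation}
\label{e:main}
\sup_{x\in C}H_A(x,u^*)\geq\frac{R}{2}\dl(C),
\end{equation}
where $\dl$ is the double limit measure of weak noncompactness. If $A$
is surjective, it follows that the sublevel sets of $H_A(\cdot,u^*)$
are weakly compact, and that $\XX$ is reflexive when $\dom A$ has an
interior point. If \eqref{e:sub} fails, then these conclusions fail in
every nonreflexive space.

Section~\ref{sec:2} fixes the terminology. In Section~\ref{sec:3} we
construct a random walk by homeomorphisms of the line, which is the
source of the exponent $2/5$. It is used in Section~\ref{sec:4} to
obtain a substitute for the approximate minimizers of a potential.
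Inequality \eqref{e:main} and the extension of James's theorem are
proved in Section~\ref{sec:5}, and the necessity of \eqref{e:sub} in
Section~\ref{sec:6}. Warped resolvents and variational inequalities
are the subject of Section~\ref{sec:7}, and Section~\ref{sec:8} lists
some open questions.

\section{Notation}
\label{sec:2}

We set $\NN=\{1,2,\ldots\}$ and $t^+=\max\{t,0\}$, and we denote by
$B^*$ the closed unit ball of $\XX^*$. The graph, domain, and range of
$A\colon\XX\to2^{\XX^*}$ are $\gra A$, $\dom A$, and $\ran A$. The
operator $A$ is \emph{surjective} if $\ran A=\XX^*$, and
\emph{monotone} if $\pair{x-y}{x^*-y^*}\geq0$ for all $(x,x^*)$ and
$(y,y^*)$ in $\gra A$. A monotone operator is \emph{maximally
monotone} if it has no proper monotone extension, and \emph{$3^*$
monotone} if $H_A<+\infty$ on $\dom A\times\ran A$. The subdifferential
and the conjugate of a proper function $\varphi$ are $\partial\varphi$
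and $\varphi^*$, and $N_C$ is the normal cone operator of a convex set
$C$. A single-valued map is \emph{bounded} if its range is.

\begin{definition}
\label{d:1}
A \emph{modulus} is a continuous, nondecreasing, concave function
$\omega\colon\left[0,+\infty\right[\to\left[0,+\infty\right[$ such
that $\omega(0)=0$. It is \emph{subcritical} if \eqref{e:sub} holds. An
operator $A\colon\XX\to2^{\XX^*}$ is \emph{$\omega$-angle bounded} if
it is monotone and satisfies \eqref{e:ab}. A map $V$ from a subset of
$\XX^*$ to $\XX$ is $\omega$-angle bounded if $V^{-1}$ is.
\end{definition}

Take $(x,x^*)=(Vr,r)$ and $(y,y^*)=(Vq,q)$ in \eqref{e:ab}, and expand
the term of \eqref{e:H} which corresponds to $(Vp,p)$. This shows that
$V\colon P\to\XX$ is $\omega$-angle bounded if and only if it is
monotone and, for all $p$, $q$, and $r$ in $P$,
\begin{equation}
\label{e:3}
\pair{Vp}{q-p}+\pair{Vq}{r-q}+\pair{Vr}{p-r}
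\leq\omega\bigl(\pair{Vq-Vr}{q-r}\bigr).
\end{equation}

\begin{example}
\label{ex:1}
Every $\omega$-angle bounded operator is $3^*$ monotone. Here are some
instances.
\begin{enumerate}
\item
The case $\omega=0$ is that of $3$ monotone (i.e., $3$-cyclically
monotone) operators, which include all subdifferentials. The case of a
linear $\omega$ is that of \emph{angle bounded} operators \cite{BB75}.
These moduli are subcritical.
\item
\label{ex:1ii}
Let $W$ be $\omega$-angle bounded, let $A$ be angle bounded with
modulus $t\mapsto ct$, and let $\gamma>0$. Since
$H_{W+\gamma A}(x,y_1^*+\gamma y_2^*)\leq
H_W(x,y_1^*)+\gamma H_A(x,y_2^*)$, the operator $W+\gamma A$ admits the
modulus $t\mapsto\omega(t)+ct$, which is subcritical if $\omega$ is.
\item
Let $W\colon\DD\to\XX^*$ be $L$-Lipschitzian and such that
$\pair{x-y}{Wx-Wy}\geq\alpha\|x-y\|^q$ on $\DD$, where $\alpha>0$ and
$q\geq2$. Then
$\pair{x-z}{Wz-Wy}\leq L\|x-z\|\,\|x-y\|-\alpha\|x-z\|^q$. Hence $W$
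admits the modulus $t\mapsto(L^qt/\alpha^2)^{1/(q-1)}$, which is
subcritical for $q<7/2$.
\end{enumerate}
\end{example}

For a nonempty bounded set $C\subset\XX$, we put
\begin{equation}
\dl(C)=\sup\Bigl(\lim_j\lim_n\pair{x_n}{v_j}
-\lim_n\lim_j\pair{x_n}{v_j}\Bigr),
\end{equation}
the supremum being over the sequences $(x_n)_{n\in\NN}$ in $C$ and
$(v_j)_{j\in\NN}$ in $B^*$ for which all the limits exist. Three
classical facts will be needed.

\begin{lemma}
\label{l:facts}
The following hold:
\begin{enumerate}
\item
\label{l:G}
{\em\cite{Gro52}} A nonempty bounded set $C\subset\XX$ is relatively
weakly compact if and only if $\dl(C)=0$.
\item
\label{l:R}
{\em\cite[Theorem~2.28]{Phe93}} A monotone operator on a Banach space
is bounded on a neighborhood of each interior point of its domain.
\item
\label{l:E}
{\em\cite{Eke74}} Let $f$ be a lower semicontinuous function on a
Banach space which is bounded below and finite at $0$, and let
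$\varepsilon>0$. Then there exists $w$ such that
$f(w)+\varepsilon\|w\|\leq f(0)$ and
$f\geq f(w)-\varepsilon\|\cdot-w\|$.
\end{enumerate}
\end{lemma}

\section{A random walk based on a factorization of the unit
translation}
\label{sec:3}

Write $\tau_a\colon\RR\to\RR\colon t\mapsto t+a$, and let $\GG$ be the
group of increasing homeomorphisms of $\RR$ which commute with
$\tau_1$. For $s\in\GG$, set $|s|=\sup_{t\in\RR}|s(t)-t|$, so that
$|s^{-1}|=|s|$ and $|ss'|\leq|s|+|s'|$. We say that $s$ \emph{lives on}
an open interval $I$ of length at most $1$ if it fixes every point
outside $I+\ZZ$. In this case, $|s|$ is at most the length of $I$. A
list $(c_1,\ldots,c_n)$ in $\GG$ is \emph{balanced} if
$(c_1^{-1},\ldots,c_n^{-1})$ is a rearrangement of it.

That translations are products of commutators in $\GG$ is classical
\cite{EHN81}. We need a version in which the factors have small
supports.

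\begin{lemma}
\label{l:frag}
Let $m\geq4$ be an integer. Then there exists a balanced list
$(c_1,\ldots,c_n)$ in $\GG$, with $n\leq128m$, such that
$c_1\cdots c_n=\tau_{-1}$, each $c_i$ lives on an interval of length
$3/m$, and each $b_i=c_1\cdots c_i$ satisfies $|b_i|\leq64$.
\end{lemma}
\begin{proof}
Let $\phi$ be the continuous $1$-periodic function which equals $0$ on
$[0,1/4]$, equals $1$ on $[1/2,3/4]$, and is affine on $[1/4,1/2]$ and
on $[3/4,1]$. Define $h\in\GG$ by $h(t)=t+\phi(t)/8$ and set
$k=h^{-1}\tau_{1/8}$. Then $h$ lives on $\oi{1/4}{1}$, $k$ lives on
$\oi{-1/4}{1/2}$, and each moves all the points of its interval to the
right. Any two increasing homeomorphisms of an open interval which
move all points to the right are conjugate by an increasing
homeomorphism. Hence $h^2=h_1hh_1^{-1}$ and $k^2=k_1kk_1^{-1}$, where
$h_1\in\GG$ and $k_1\in\GG$ live on the same intervals as $h$ and $k$,
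respectively. Therefore
\begin{equation}
\tau_1=(hk)^8=\bigl(h_1hh_1^{-1}h^{-1}k_1kk_1^{-1}k^{-1}\bigr)^8.
\end{equation}
Upon inverting, we write $\tau_{-1}$ as the product of a balanced list
of $64$ factors, each of which lives on an interval of length $3/4$.

Let $a$ be one of these factors. After a translation of the variable,
it lives on $\oi{0}{3/4}$. For $1\leq j\leq m-2$, take $f_j\in\GG$
which lives on $\oi{(j-1)/m}{(j+2)/m}$ and maps $(j+1)/m$ to $j/m$.
Then $f=f_1\cdots f_{m-2}$ fixes $0$ and maps $(m-1)/m\geq3/4$ to
$1/m$. Thus $faf^{-1}$ lives on $\oi{0}{1/m}$, and
\begin{equation}
\label{e:block}
a=f_{m-2}^{-1}\cdots f_1^{-1}\,(faf^{-1})\,f_1\cdots f_{m-2}.
\end{equation}
Substitute \eqref{e:block} for each of the $64$ factors, using the
same $f_j$ for $a$ and for $a^{-1}$. The resulting list is balanced
and has length $64(2m-3)$. Every partial product in \eqref{e:block}
lives on an interval of length $1$, whence $|b_i|\leq64$.
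\end{proof}

\begin{notation}
\label{n:walk}
In the setting of Lemma~\ref{l:frag}, set
$c_{i,j}=\tau_{j/m}c_i\tau_{-j/m}$ and
$b_{i,j}=\tau_{j/m}b_i\tau_{-j/m}$. Draw $i\in\{1,\ldots,n\}$,
$j\in\{0,\ldots,m-1\}$, and a sign, uniformly and independently. By a
further independent draw, let $S$ be $c_{i,j}^{\pm1}$ with probability
$1/2$, $b_{i,j}^{\pm1}$ with probability $m^{-3}$, and the identity
otherwise. Let $(S_l)_{l\in\NN}$ be independent copies of $S$, and set
$Y_0=0$ and $Y_l=S_l(Y_{l-1})$.
\end{notation}

The next estimate uses the fact that symmetric walks by homeomorphisms
of the line have no drift, an idea found in \cite{DKNP13}.

\begin{lemma}
\label{l:walk}
Using Notation~\ref{n:walk}, $\EE|Y_l|\leq1+66\sqrt{l/m^3}$ for every
$l\geq0$.
\end{lemma}
\begin{proof}
Set $\Phi_l(t)=\EE\,S_l\cdots S_1(t)$, with $\Phi_0(t)=t$. The law of
$S$, and hence that of $S_l\cdots S_1$, is invariant under inversion
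and under conjugation by $\tau_{1/m}$. If $s\in\GG$ and
$j\leq s(0)\leq j+1$ with $j\in\ZZ$, then $-j-1\leq s^{-1}(0)\leq-j$,
so that $|s(0)+s^{-1}(0)|\leq1$. The first invariance therefore gives
$|\Phi_l(0)|\leq1$. The second gives $\Phi_l(t+1/m)=\Phi_l(t)+1/m$ and,
as $\Phi_l$ is increasing,
\begin{equation}
\label{e:Phi}
|\Phi_l(t')-\Phi_l(t)|\leq|t'-t|+1/m.
\end{equation}
For fixed $t$ and $i$, at most three of the $m$ maps $c_{i,j}$ move
$t$, and $|c_{i,j}|\leq3/m$. Hence \eqref{e:Phi} yields, for all $l$
and $t$,
\begin{equation}
\label{e:var}
\EE|\Phi_l(S(t))-\Phi_l(t)|^2\leq
\frac12\cdot\frac3m\cdot\frac{16}{m^2}+\frac{65^2}{m^3}
\leq\frac{66^2}{m^3}.
\end{equation}
The martingale $(\Phi_{l-i}(Y_i))_{0\leq i\leq l}$ goes from
$\Phi_l(0)$ to $Y_l$, and \eqref{e:var} bounds the conditional variance
of each of its increments. Thus $\EE|Y_l-\Phi_l(0)|^2\leq66^2l/m^3$.
\end{proof}

\section{Approximate Minty points based on upper bounds on the Haraux
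function}
\label{sec:4}

Let $P_1\supset P_2\supset\cdots$ be nonempty convex sets and let $V$
be the gradient of a convex function $g$ which is bounded on $P_1$.
The numbers $\inf g(P_j)$ converge. Hence, for $j$ large, an
approximate minimizer $p$ of $g$ over $P_{j+1}$ makes
$\sup_{q\in P_j}\pair{Vq}{p-q}$ as small as we please. We now obtain
this conclusion without $g$. The first step is a Ramsey argument in
the manner of Brunel and Sucheston \cite{BS74}. We denote by $\PP$ the
set of finitely supported probability measures on $\RR$, by $\delta_t$
the Dirac mass at $t$, and by $s\mu$ the image of $\mu\in\PP$ under
$s\in\GG$.

\begin{lemma}
\label{l:ramsey}
Let $\omega$ be a modulus, let $(P_j)_{j\in\NN}$ be a decreasing
sequence of nonempty bounded convex subsets of $\XX^*$, let
$V\colon P_1\to\XX$ be bounded and $\omega$-angle bounded, and let
$\eta>0$. Set $M=\sup_{p,q,r\in P_1}\pair{Vp}{q-r}$ and suppose that
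\begin{equation}
\label{e:stair}
(\forall j\in\NN)(\forall p\in P_{j+1})(\exists\,q\in P_j)\quad
\pair{Vq}{p-q}>\eta.
\end{equation}
Then $\eta\leq M$ and there exists $\beta\colon\PP\times\PP\to\RR$
such that the following hold for all $\mu$, $\nu$, and $\rho$ in
$\PP$:
\begin{enumerate}
\item
\label{r:1}
$\beta(\mu,\mu)=0$,
$\beta(\mu,\nu)=\sum_t\nu\{t\}\beta(\mu,\delta_t)$, and
$|\beta(\mu,\nu)-\beta(\mu,\rho)|\leq M$.
\item
\label{r:2}
$\beta(\mu,\nu)+\beta(\nu,\mu)\leq0$.
\item
\label{r:3}
$\beta(\mu,\nu)+\beta(\nu,\rho)+\beta(\rho,\mu)
\leq\omega\bigl(-\beta(\nu,\rho)-\beta(\rho,\nu)\bigr)$.
\item
\label{r:4}
$-\beta(\mu,\nu)\geq\eta-2M\,(\mu\otimes\nu)\{(t,t')\mid t\leq t'\}$.
\item
\label{r:5}
$\beta(s\mu,s\nu)=\beta(\mu,\nu)$ for every $s\in\GG$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inequality $\eta\leq M$ is clear. Fix $N\in\NN$. We construct, for
$j=N,N-1,\ldots,1$, a point $p_j\in P_j$ and an affine function
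$\ell_j$ such that
\begin{equation}
\label{e:ell}
(\forall p\in P_1)\;\;\pair{Vp}{p-p_j}\geq\ell_j(p)\geq-M
\quad\text{and}\quad
\ell_j(p_i)\geq\eta\;\;\text{for}\;\;j<i\leq N.
\end{equation}
Take any $p_N\in P_N$ and $\ell_N=\pair{Vp_N}{\cdot-p_N}$. For $j<N$,
the set $\conv\{p_{j+1},\ldots,p_N\}$ is compact and contained in
$P_{j+1}$. By \eqref{e:stair}, there are finitely many points
$q_l\in P_j$ such that $\max_l\pair{Vq_l}{\cdot-q_l}>\eta$ on this set.
The minimax theorem for matrix games provides a convex combination
$\ell_j=\sum_l\lambda_l\pair{Vq_l}{\cdot-q_l}$ which is at least
$\eta$ there. With $p_j=\sum_l\lambda_lq_l$, \eqref{e:ell} follows from
the monotonicity of $V$.

Now fix a finite set $\mathcal F\subset\PP$ and $\varepsilon>0$, and
let $E$ be the union of the supports of the members of $\mathcal F$.
Given a strictly increasing map $\iota\colon E\to\{1,\ldots,N\}$, put
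\begin{equation}
\label{e:beta}
p_\mu=\sum_{t}\mu\{t\}p_{\iota(t)}\quad\text{and}\quad
\beta_\iota(\mu,\nu)=\pair{Vp_\mu}{p_\nu-p_\mu}.
\end{equation}
By monotonicity, \eqref{e:3}, and \eqref{e:ell}, $\beta_\iota$
satisfies \ref{r:1}--\ref{r:4} for measures supported in $E$. Let
$(\mu,\nu)\in\mathcal F^2$, and let $d$ be the cardinality of the union
of their supports. Then $\beta_\iota(\mu,\nu)$ depends only on the
image of this union under $\iota$. Thus \eqref{e:beta} attaches a
number in $[-M,M]$ to each $d$-element subset of $\{1,\ldots,N\}$.
Partition $[-M,M]$ into finitely many intervals of length at most
$\varepsilon$, and color each subset by the interval which contains
its number. The number of colorings, the number of colors, and the
values of $d$ do not depend on $N$. For $N$ large, the finite Ramsey
theorem gives a set of the same cardinality as $E$ which is
homogeneous for all the colorings. If $\iota$ maps $E$ onto it, then
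\ref{r:5} holds up to $\varepsilon$ whenever $\mu$, $\nu$, $s\mu$, and
$s\nu$ lie in $\mathcal F$. Extend $\beta_\iota$ by $0$ to
$\PP\times\PP$. We obtain a net, indexed by $(\mathcal F,\varepsilon)$,
in the compact space $[-M,M]^{\PP\times\PP}$. As $\omega$ is
continuous, any of its cluster points has the required properties.
\end{proof}

In the next proof, a Dirichlet energy is made small by averaging along
a symmetric walk, as in Ball's work on Markov cotype \cite{Bal92}.

\begin{proposition}
\label{p:key}
Let $\omega$ be a subcritical modulus, let $(P_j)_{j\in\NN}$ be a
decreasing sequence of nonempty bounded convex subsets of $\XX^*$, let
$V\colon P_1\to\XX$ be bounded and $\omega$-angle bounded, and let
$\eta>0$. Then there exist $j\in\NN$ and $p\in P_{j+1}$ such that
$\pair{Vq}{p-q}\leq\eta$ for every $q\in P_j$.
\end{proposition}
\begin{proof}
Suppose not, and take $M$ and $\beta$ from Lemma~\ref{l:ramsey}; the
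labels \ref{r:1}--\ref{r:5} below refer to that lemma. Set
$\kappa=\eta^2/(2144M)$ and fix an integer $\Lambda\geq512M/\kappa$.
Let $m\geq4$ be an integer, adopt Notation~\ref{n:walk}, and set
\begin{equation}
T=\Lambda^2m^5\quad\text{and}\quad
r=1-\frac{\eta}{1072M\Lambda m}\in\oi{0}{1}.
\end{equation}
Choose $L\in\NN$ such that $r^L\leq\eta/(8M)$. Let $\sigma\in\PP$ be
the average of the laws of $Y_0,\ldots,Y_{T-1}$, and define
\begin{equation}
\label{e:mu}
\mu=\frac{1-r}{1-r^L}\sum_{l=0}^{L-1}r^l\,\tau_l\sigma,\qquad
\theta(s)=\beta(\mu,s\mu),\qquad
D(s)=-\theta(s)-\theta(s^{-1})\quad(s\in\GG).
\end{equation}
By \ref{r:2} and \ref{r:5}, $D\geq0$. We estimate $-\theta(\tau_{-1})$
from both sides.

\emph{Lower estimate.} Let $Y$, $Y'$, and $J$ be independent, where
$Y$ and $Y'$ have law $\sigma$, and $J$ takes the value
$l\in\{0,\ldots,L-1\}$ with probability
$(1-r)r^l/(1-r^L)\leq2(1-r)$. Then $Y+J$ has law $\mu$, and
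$\EE|Y|\leq67\Lambda m$ by Lemma~\ref{l:walk}. At most $(Y'-Y)^+$
nonnegative integers are less than or equal to $Y'-Y-1$. Hence the
event $Y+J\leq Y'-1$ has probability at most
\begin{equation}
2(1-r)\EE(Y'-Y)^+\leq2(1-r)\EE|Y|\leq\frac{\eta}{8M},
\end{equation}
and \ref{r:4} gives $-\beta(\mu,\tau_{-1}\sigma)\geq3\eta/4$. On the
other hand, by \eqref{e:mu},
\begin{equation}
\tau_{-1}\mu=r\mu+(1-r)\Bigl(\tau_{-1}\sigma+
\frac{r^L}{1-r^L}(\tau_{-1}\sigma-\tau_{L-1}\sigma)\Bigr).
\end{equation}
We thus derive from \ref{r:1} that
\begin{equation}
\label{e:low}
-\theta(\tau_{-1})\geq(1-r)\Bigl(\frac{3\eta}{4}-2Mr^L\Bigr)
\geq\frac{(1-r)\eta}{2}=\frac{\kappa}{\Lambda m}.
\end{equation}

\emph{Upper estimate.} Let $b$ and $c$ be in $\GG$. Applying \ref{r:3}
to $(\mu,b\mu,bc\mu)$ and using \ref{r:5}, we get
$\theta(b)+\theta(c)+\theta((bc)^{-1})\leq\omega(D(c))$, that is,
\begin{equation}
\label{e:step}
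\theta(b)-\theta(bc)\leq-\theta(c)+D(bc)+\omega(D(c)).
\end{equation}
For each $j$, the list $(c_{i,j})_{1\leq i\leq n}$ is balanced, so that
$-\sum_i\theta(c_{i,j})=\sum_iD(c_{i,j})/2$. Its partial products are
the maps $b_{i,j}$, and $b_{n,j}=\tau_{-1}$. Summing \eqref{e:step}
along this list gives
\begin{equation}
\label{e:sum}
-\theta(\tau_{-1})\leq\sum_{i=1}^n\Bigl(\frac{D(c_{i,j})}{2}
+D(b_{i,j})+\omega\bigl(D(c_{i,j})\bigr)\Bigr).
\end{equation}
Let $D_c$ and $D_b$ be the averages of $D(c_{i,j})$ and $D(b_{i,j})$
over $(i,j)$. The measure $T(\EE(S\sigma)-\sigma)$ is the difference of
the laws of $Y_T$ and $Y_0$. Since $S$ commutes with $\tau_1$,
$T(\EE(S\mu)-\mu)$ is also a difference of two members of $\PP$, and
\ref{r:1} yields $|\EE\theta(S)|\leq M/T$. As $S$ and $S^{-1}$ have the
same law,
\begin{equation}
\frac{D_c}{2}+\frac{D_b}{m^3}=\EE D(S)=-2\EE\theta(S)
\leq\frac{2M}{T}.
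\end{equation}
Therefore $D_c\leq4M/T$ and $D_c/2+D_b\leq2Mm^3/T$. Averaging
\eqref{e:sum} over $j$ and using the concavity of $\omega$, we obtain
\begin{equation}
\label{e:up}
-\theta(\tau_{-1})\leq
128m\Bigl(\frac{2Mm^3}{T}+\omega\Bigl(\frac{4M}{T}\Bigr)\Bigr)
\leq\frac{\kappa}{2\Lambda m}+128m\,\omega(t_m),
\quad\text{where}\quad t_m=\frac{4M}{\Lambda^2m^5}.
\end{equation}

By \eqref{e:low} and \eqref{e:up},
$\omega(t_m)\geq\kappa/(256\Lambda m^2)$ for every $m\geq4$, where
$\kappa$ and $\Lambda$ do not depend on $m$. Thus
$\inf_{m\geq4}\omega(t_m)/t_m^{2/5}>0$. Since $\omega$ is
nondecreasing, $t_m\downarrow0$, and $t_{m+1}/t_m\to1$, this
contradicts \eqref{e:sub}.
\end{proof}

\section{Lower bounds on the Haraux function based on the range}
\label{sec:5}

We first derive from Proposition~\ref{p:key} an analogue for operators
of Simons's inequality \cite{Sim72}. The passage to subsequences and
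the series of convex combinations are modeled on Pryce's proof
\cite{Pry66} of James's theorem.

\begin{notation}
\label{n:K}
Given a sequence $(v_j)_{j\in\NN}$ in $B^*$ and an infinite set
$I\subset\NN$, let $Q_I$ be the norm closed convex hull of
$\{v_j\}_{j\in I}$ and let
\begin{equation}
K_I=\Bigl\{k\in\XX^*\;\Big|\;(\forall x\in\XX)\;\;
\liminf_{j\in I}\pair{x}{v_j}\leq\pair{x}{k}\leq
\limsup_{j\in I}\pair{x}{v_j}\Bigr\}.
\end{equation}
The set $K_I$ is a convex subset of $B^*$, and it is nonempty since it
contains the weak$^*$ cluster points of $(v_j)_{j\in I}$. If
$J\smallsetminus I$ is finite, then $K_J\subset K_I$.
\end{notation}

\begin{lemma}
\label{l:sel}
Let $\omega$ be a subcritical modulus, let $V\colon2B^*\to\XX$ be
bounded and $\omega$-angle bounded, let $Z$ be a nonempty norm
separable convex subset of $B^*$, let $I\subset\NN$ be infinite, and
let $\eta>0$. Then, using Notation~\ref{n:K}, there exist $z\in Z$ and
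an infinite set $J\subset I$ such that
\begin{equation}
(\forall y\in Z)(\forall k\in K_J)\quad\pair{V(y-k)}{z-y}\leq\eta.
\end{equation}
\end{lemma}
\begin{proof}
Suppose not. We claim that every infinite set $J\subset I$ has an
infinite subset $J'$ such that
\begin{equation}
\label{e:claim}
(\forall p\in Z-K_{J'})(\exists\,q\in Z-K_J)\quad
\pair{Vq}{p-q}>\eta/2.
\end{equation}
Let $(z_n)_{n\in\NN}$ be dense in $Z$ and set $J_0=J$. Given $J_{n-1}$,
our assumption provides $y_n\in Z$ and $k_n\in K_{J_{n-1}}$ such that
$x_n=V(y_n-k_n)$ satisfies $\pair{x_n}{z_n-y_n}>\eta$. Choose an
infinite set $J_n\subset J_{n-1}$ along which $\pair{x_n}{v_j}$
converges to $\liminf_{j\in J_{n-1}}\pair{x_n}{v_j}$. Then
$\pair{x_n}{k}\leq\pair{x_n}{k_n}$ for every $k\in K_{J_n}$. Now let
$J'\subset J$ be infinite and such that every $J'\smallsetminus J_n$ is
finite. For $z\in Z$, $k\in K_{J'}$, and $q=y_n-k_n\in Z-K_J$, we have
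\begin{equation}
\pair{Vq}{z-k-q}\geq\pair{x_n}{z-y_n}>\eta-\|x_n\|\,\|z-z_n\|.
\end{equation}
Since $V$ is bounded, a suitable choice of $n$ gives \eqref{e:claim}.

Iterating the claim, we get infinite sets
$I=I_1\supset I_2\supset\cdots$ such that the sets $P_j=Z-K_{I_j}$
contradict Proposition~\ref{p:key}, applied with $\eta/2$.
\end{proof}

\begin{proposition}
\label{p:simons}
Let $\omega$ be a subcritical modulus, let $V\colon2B^*\to\XX$ be
bounded and $\omega$-angle bounded, and let $I\subset\NN$ be infinite.
Then, using Notation~\ref{n:K},
$\inf_{d\in Q_I-K_I}\pair{Vd}{d}\leq0$.
\end{proposition}
\begin{proof}
Let $\eta>0$ and set $I_1=I$. Suppose that $I_n$ and points
$g_1,\ldots,g_{n-1}$ in $B^*$ have been chosen. Set
$w_n=\sum_{i<n}2^{-i}g_i$ and $Z_n=w_n+2^{1-n}Q_{I_n}\subset B^*$.
Lemma~\ref{l:sel} provides $g_n\in Q_{I_n}$ and an infinite set
$I_{n+1}\subset I_n\smallsetminus\{1,\ldots,n\}$ such that
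\begin{equation}
\label{e:ind}
(\forall y\in Z_n)(\forall k\in K_{I_{n+1}})\quad
\pair{V(y-k)}{w_n+2^{1-n}g_n-y}\leq4^{-n}\eta.
\end{equation}
Once the recursion is complete, set
$h_n=\sum_{i\geq n}2^{n-1-i}g_i\in Q_{I_n}$ and let $k$ be a weak$^*$
cluster point of $(h_n)_{n\in\NN}$. For $n>l$, $I_n$ is contained in
$I_l\smallsetminus\{1,\ldots,n-1\}$. Hence $k\in K_{I_l}$ for every
$l\in\NN$. Moreover, $h_1=w_n+2^{1-n}h_n\in Z_n$ and
$g_n-h_n=h_n-h_{n+1}$. Set $x=V(h_1-k)$. Then \eqref{e:ind} with
$y=h_1$ gives $\pair{x}{h_n-h_{n+1}}\leq2^{-n}\eta$, and therefore
$\pair{x}{h_1-h_n}\leq\eta$ for every $n\in\NN$. Because $x\in\XX$, we
may pass to the weak$^*$ cluster point. This gives
$\pair{Vd}{d}\leq\eta$ for $d=h_1-k\in Q_I-K_I$.
\end{proof}

Our main inequality follows. The operator is not assumed to be
maximally monotone or coercive, and the space is not assumed to be
separable.

\begin{theorem}
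\label{t:1}
Let $\omega$ be a subcritical modulus, let $A\colon\XX\to2^{\XX^*}$ be
$\omega$-angle bounded, let $u^*\in\XX^*$, let $R>0$, and let
$C\subset\XX$ be nonempty and bounded. Suppose that $\ran A$ contains
the open ball $U$ of center $u^*$ and radius $R$. Then
\begin{equation}
\sup_{x\in C}H_A(x,u^*)\geq\frac{R}{2}\dl(C).
\end{equation}
\end{theorem}
\begin{proof}
Replacing $A$ by $A-u^*$, we assume that $u^*=0$. Set
$\rho=\sup_{x\in C}H_A(x,0)$. Then $\rho\geq0$ since $0\in\ran A$.
Suppose that $\rho<R\dl(C)/2$, and choose $\varepsilon>\rho/R$ and
$\eta>0$ such that $2\varepsilon+4\eta<\dl(C)$. Take $(x_n)_{n\in\NN}$
in $C$ and $(v_j)_{j\in\NN}$ in $B^*$ such that
\begin{equation}
\lim_j\lim_n\pair{x_n}{v_j}-\lim_n\lim_j\pair{x_n}{v_j}
>2\varepsilon+4\eta,
\end{equation}
and let $x^{**}\in\XX^{**}$ be a weak$^*$ cluster point of
$(x_n)_{n\in\NN}$. The first iterated limit is
$\lim_j\pair{x^{**}}{v_j}$ and, using Notation~\ref{n:K}, the second is
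$\pair{x^{**}}{k}$ for every $k\in K_\NN$. After finitely many $v_j$
are discarded,
\begin{equation}
\label{e:gap}
(\forall d\in Q_\NN-K_\NN)\quad
\pair{x^{**}}{d}\geq2\varepsilon+4\eta.
\end{equation}

Let $V\colon U\to\XX$ be a selection of $A^{-1}$. It is $\omega$-angle
bounded but it may be unbounded, and we therefore localize. Set
$f(p)=\pair{Vp-x^{**}}{p}$ for $p\in U$, and $f=+\infty$ outside $U$.
Then $f(0)=0$, and $f\geq-\rho$ because
$\pair{x_n-Vp}{p}\leq H_A(x_n,0)\leq\rho$. Apply
Lemma~\ref{l:facts}\ref{l:E} to the norm lower semicontinuous hull
$\bar f$ of $f$. We obtain a point $\bar w$ such that
$\|\bar w\|\leq\rho/\varepsilon<R$ and
$f\geq\bar f(\bar w)-\varepsilon\|\cdot-\bar w\|$. By
Lemma~\ref{l:facts}\ref{l:R}, applied in $\XX^*$, there exists $t>0$
such that $\bar w+4tB^*\subset U$ and $V$ is bounded on this ball.
Choose $w\in\bar w+tB^*$ such that
$f(w)+\varepsilon\|w-\bar w\|\leq\bar f(\bar w)+\eta t$. Then
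\begin{equation}
\label{e:ek}
(\forall p\in U)\quad f(p)\geq f(w)-\varepsilon\|p-w\|-\eta t.
\end{equation}
Next, choose $s\in\oi{0}{1}$ such that $s\|w\|\leq t$ and
$s(|f(w)|+\varepsilon\|w\|)\leq\eta t$. Choose an infinite set
$I\subset\NN$ such that the numbers $(\pair{Vw}{v_j})_{j\in I}$ lie in
an interval of length $s\eta$.

Let $d\in Q_I-K_I$ and set $p=(1-s)w+td$. Then $\|d\|\leq2$,
$|\pair{Vw}{d}|\leq s\eta$, and $p\in\bar w+4tB^*$. By monotonicity,
$\pair{Vp-Vw}{td-sw}\geq0$, and hence
\begin{equation}
\pair{Vp}{p}=(1-s)\pair{Vp}{w}+t\pair{Vp}{d}
\leq(1-s)\pair{Vw}{w}+\frac ts\pair{Vp}{d}+\eta t.
\end{equation}
Together with \eqref{e:gap} and \eqref{e:ek}, this yields
\begin{equation}
f(w)-\varepsilon(s\|w\|+2t)-\eta t\leq f(p)
\leq(1-s)f(w)+\frac ts\pair{Vp}{d}-(2\varepsilon+3\eta)t,
\end{equation}
so that $\pair{Vp}{d}\geq s\eta$. Finally, the map
$\widetilde V\colon2B^*\to\XX\colon d\mapsto tV((1-s)w+td)$ is bounded,
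monotone, and satisfies \eqref{e:3}. We have just shown that
$\pair{\widetilde Vd}{d}\geq st\eta$ on $Q_I-K_I$, which contradicts
Proposition~\ref{p:simons}.
\end{proof}

We can now state James's theorem for monotone operators.

\begin{theorem}
\label{t:2}
Let $\omega$ be a subcritical modulus and let
$A\colon\XX\to2^{\XX^*}$ be $\omega$-angle bounded and surjective. Then
the following hold:
\begin{enumerate}
\item
\label{t:2i}
For all $u^*\in\XX^*$ and $\rho\in\RR$, the set
$\{x\in\XX\mid H_A(x,u^*)\leq\rho\}$ is weakly compact.
\item
\label{t:2ii}
The projection onto $\XX$ of every bounded subset of $\gra A$ is
relatively weakly compact.
\item
\label{t:2iii}
Suppose that $\inte\dom A\neq\emp$. Then $\XX$ is reflexive.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:2i}: Call this set $C$ and assume that it is nonempty. By
\eqref{e:H}, it is closed and convex, and $y^*-u^*$ is bounded above on
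$C$ for every $y^*\in\ran A=\XX^*$. Hence $C$ is bounded. Letting
$R\to+\infty$ in Theorem~\ref{t:1}, we get $\dl(C)=0$, and
Lemma~\ref{l:facts}\ref{l:G} applies.

\ref{t:2i}$\Rightarrow$\ref{t:2ii}: Fix $(y,y^*)\in\gra A$. By
\eqref{e:ab}, $H_A(\cdot,y^*)$ is bounded above on the projection.

\ref{t:2ii}$\Rightarrow$\ref{t:2iii}: By
Lemma~\ref{l:facts}\ref{l:R}, some ball of $\XX$ is the projection of a
bounded subset of $\gra A$.
\end{proof}

\begin{remark}
Theorems~\ref{t:1} and \ref{t:2} relate to earlier work as follows:
\begin{enumerate}
\item
Let $C$ be as in Proposition~\ref{p:J}\ref{p:Ji}. Then $N_C$ is
surjective and $H_{N_C}(\cdot,0)\leq0$ on $C$, so that
Theorem~\ref{t:2}\ref{t:2i} gives James's theorem. That theorem was not
used in the proofs above.
\item
Let $\varphi$ be as in Proposition~\ref{p:J}\ref{p:Jii}. Then
$\varphi^*(0)\in\RR$ and the subgradient inequality gives
$H_{\partial\varphi}(\cdot,0)\leq\varphi+\varphi^*(0)$, as in
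\cite[Lemma~4.1]{CM26}. Hence the results of \cite{OR12,SR13} quoted in
Section~\ref{sec:1} are contained in the case $\omega=0$.
\item
A quantitative form of James's theorem for sets is proved in
\cite{CKS12}, where it is the attainment of the suprema which is
relaxed. In Theorem~\ref{t:1}, the inclusions are solved exactly, but
only for data in a ball.
\item
The constant $1/2$ in Theorem~\ref{t:1} is optimal. Indeed, let
$\XX=\ell^1$, $A=\partial\|\cdot\|$, $u^*=0$, and $R=1$, and let $C$
consist of the unit vectors. Then $H_A(\cdot,0)=1$ on $C$, and the
functionals $v_j=(-1,\ldots,-1,1,1,\ldots)$ with $j$ negative entries
show that $\dl(C)=2$.
\end{enumerate}
\end{remark}

\section{Surjective operators based on running maxima}
\label{sec:6}

This section shows that \eqref{e:sub} cannot be weakened. The operator
below is a nonlinear relative of the summation operator on $\ell^1$
used by Gossez \cite{Gos72}. We invert it by a running maximum, as one
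solves Skorokhod's reflection problem (see \cite{Tan79}).

\begin{notation}
\label{n:B}
Let $\Gamma$ be a nonempty well-ordered set, let $\Sigma$ be the set of
nonnegative elements of $\ell^1(\Gamma)$ with sum $1$, and let
$\psi\colon[0,1]\to[0,2]\colon t\mapsto3t-t^2$, which is a bijection
with $1\leq\psi'\leq3$. Define the Lipschitzian map
\begin{equation}
B\colon\Sigma\to\ell^\infty(\Gamma)\colon\xi\mapsto
\Bigl(\psi\Bigl(\sum_{\alpha'\leq\alpha}\xi_{\alpha'}\Bigr)
\Bigr)_{\alpha\in\Gamma}.
\end{equation}
\end{notation}

\begin{lemma}
\label{l:B}
Using Notation~\ref{n:B}, let $\xi$, $\eta$, and $\zeta$ be in
$\Sigma$, and set $a=\pair{\xi-\eta}{B\xi-B\eta}$. Then
$0\leq a\leq4$ and $\pair{\xi-\zeta}{B\zeta-B\eta}\leq500\,a^{2/5}$.
\end{lemma}
\begin{proof}
Clearly, $a\leq4$. By continuity, we may assume that the three vectors
are supported in a finite set, which we identify with
$\{1,\ldots,n\}$. Let $F$, $G$, and $E$ be the piecewise affine
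functions on $[0,n]$ which vanish at $0$ and have slopes $\xi_i$,
$\eta_i$, and $\zeta_i$ on $[i-1,i]$. Then $h=F-G$ and $k=E-F$ vanish
at $0$ and at $n$. We have $(B\xi-B\eta)_i=\rho_ih(i)$, where
$\rho_i=3-F(i)-G(i)\in[1,3]$. Summation by parts gives
\begin{equation}
2a=\sum_{i=1}^n(\xi_i+\eta_i)h(i-1)^2
+\sum_{i=1}^n\rho_i\bigl(h(i)-h(i-1)\bigr)^2\geq0.
\end{equation}
If $a=0$, then $\xi=\eta$ and the claim follows from the monotonicity
just proved. Suppose that $a>0$ and set
$b=\pair{\xi-\zeta}{B\xi-B\zeta}\geq0$. Since $\xi_i+\eta_i\leq2$ and
$\int_{i-1}^ih^2\leq2h(i-1)^2+(2/3)(h(i)-h(i-1))^2$, we get
\begin{equation}
\label{e:en}
\int_0^nh^2(F'+G')\leq4a\quad\text{and, likewise,}\quad
\int_0^nk^2(F'+E')\leq4b.
\end{equation}
As $h(i)=\int_0^1(6t-2)h(i-1+t)\,dt$, we have
$|h(i)|\leq4\int_{i-1}^i|h|$. Therefore
\begin{equation}
\label{e:cross}
\pair{\xi-\zeta}{B\zeta-B\eta}=-b+\pair{\xi-\zeta}{B\xi-B\eta}
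\leq-b+12\int_0^n|h|(F'+E').
\end{equation}
By Cauchy--Schwarz and \eqref{e:en}, $\int_0^n|h|F'\leq2\sqrt a$. To
bound the integral of $|h|E'$, set $\lambda=a^{2/5}$ and
\begin{equation}
\Psi\colon\RR^2\to\RR\colon(s,t)\mapsto
\int_0^t\Bigl(|s|-\lambda-\frac{\tau^2}{49}\Bigr)^+d\tau.
\end{equation}
This function is continuously differentiable, and
\begin{equation}
|\partial_1\Psi(s,t)|\leq7\sqrt{(|s|-\lambda)^+}
\leq7\lambda^{-3/2}s^2,\qquad
|s|-\lambda-\frac{t^2}{49}\leq\partial_2\Psi(s,t)\leq|s|.
\end{equation}
Since $\Psi(h,k)$ vanishes at $0$ and at $n$, and $|h'|\leq F'+G'$,
\eqref{e:en} yields
\begin{equation}
\int_0^n\partial_2\Psi(h,k)k'=-\int_0^n\partial_1\Psi(h,k)h'
\leq28\lambda^{-3/2}a=28\lambda.
\end{equation}
Writing $E'=F'+k'$, we deduce that
\begin{equation}
\int_0^n|h|E'\leq\lambda+\frac{4b}{49}
+\int_0^n\partial_2\Psi(h,k)(F'+k')
\leq29\lambda+\frac{4b}{49}+2\sqrt a.
\end{equation}
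As $\sqrt a\leq2\lambda$, the right-hand side of \eqref{e:cross} is at
most $12\cdot37\lambda\leq500\lambda$.
\end{proof}

\begin{lemma}
\label{l:inv}
Using Notation~\ref{n:B}, there exists a norm continuous map
$\ell^\infty(\Gamma)\to\Sigma\colon u\mapsto\xi(u)$ such that, for
every $u$, the vector $e(u)=B\xi(u)-u+(\sup u-2)\mathbf 1$ is
nonnegative and vanishes on the support of $\xi(u)$.
\end{lemma}
\begin{proof}
For $\alpha\in\Gamma$, set
\begin{equation}
F_\alpha=\psi^{-1}\Bigl(\Bigl(\sup_{\alpha'\leq\alpha}u_{\alpha'}
-\sup u+2\Bigr)^+\Bigr)\quad\text{and}\quad
\xi_\alpha=F_\alpha-\sup_{\alpha'<\alpha}F_{\alpha'},
\end{equation}
where the last supremum is $0$ for the least element of $\Gamma$. The
family $(F_\alpha)_{\alpha\in\Gamma}$ is nondecreasing with supremum
$1$, and $\sum_{\alpha'\leq\alpha}\xi_{\alpha'}=F_\alpha$ by
transfinite induction. Hence $\xi\in\Sigma$ and
$(B\xi)_\alpha=\psi(F_\alpha)\geq u_\alpha-\sup u+2$. If
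$\xi_\alpha>0$, then $F_\alpha>0$ and
$\sup_{\alpha'\leq\alpha}u_{\alpha'}=u_\alpha$, so that equality holds.
Each $\xi_\alpha$ is a Lipschitzian function of $u$. Since
$\|\xi-\xi'\|=2\sum_\alpha(\xi_\alpha-\xi'_\alpha)^+$ on $\Sigma$, norm
continuity follows by dominated convergence.
\end{proof}

\begin{proposition}
\label{p:ex}
Let $\omega$ be a modulus which is not subcritical, and let $C$ be a
nonempty bounded closed convex subset of $\XX$. Then there exists a
surjective, maximally monotone, $\omega$-angle bounded operator
$A\colon\XX\to2^{\XX^*}$ such that $\inte C\subset\dom A\subset C$ and
$H_A(\cdot,0)\leq1$ on $C$.
\end{proposition}
\begin{proof}
There exists $\varepsilon\in\left]0,1/4\right]$ such that
$\omega(t)\geq500\varepsilon^{3/5}t^{2/5}$ on $[0,1]$. Well-order $C$
as $(c_\alpha)_{\alpha\in\Gamma}$. For $p\in\XX^*$, set
$u_p=(\pair{c_\alpha}{p}/\varepsilon)_{\alpha\in\Gamma}$ and, with the
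maps of Lemma~\ref{l:inv},
\begin{equation}
\xi^p=\xi(u_p),\qquad e^p=e(u_p),\qquad
Vp=\sum_{\alpha\in\Gamma}\xi^p_\alpha c_\alpha\in C.
\end{equation}
Then $V\colon\XX^*\to\XX$ is continuous and $A=V^{-1}$ is surjective.
Let $p$, $q$, and $r$ be in $\XX^*$, and set
$a=\pair{\xi^p-\xi^q}{B\xi^p-B\xi^q}$ and $t=\pair{Vp-Vq}{p-q}$. By
Lemmas~\ref{l:B} and \ref{l:inv},
\begin{align}
t/\varepsilon&=a+\pair{\xi^p}{e^q}+\pair{\xi^q}{e^p}\geq a\geq0,\\
\pair{Vp-Vr}{r-q}/\varepsilon
&=\pair{\xi^p-\xi^r}{B\xi^r-B\xi^q}+\pair{\xi^p}{e^q}
-\pair{\xi^p}{e^r}-\pair{\xi^r}{e^q}\nonumber\\
&\leq500a^{2/5}+t/\varepsilon.
\end{align}
As $\varepsilon a\leq\min\{1,t\}$, we have
$500\varepsilon a^{2/5}\leq\omega(\varepsilon a)\leq\omega(t)$. Taking
the supremum over $r$, we see that $A$ is $\omega$-angle bounded. If
$\pair{Vq-x}{q-p}\geq0$ for every $q\in\XX^*$, then letting $q$ tend to
$p$ along lines gives $x=Vp$. Thus $A$ is maximally monotone. Next,
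$u_p\geq\sup u_p-2$ on the support of $\xi^p$, whence
\begin{equation}
\label{e:supp}
(\forall p\in\XX^*)\quad
\pair{Vp}{p}\geq\sup_{x\in C}\pair{x}{p}-2\varepsilon.
\end{equation}
This shows that $H_A(\cdot,0)\leq2\varepsilon$ on $C$.

Finally, let $x\in\inte C$. By \eqref{e:supp}, there exists $R>0$ such
that $\pair{Vp-x}{p}>0$ whenever $\|p\|=R$. For each finite-dimensional
subspace $Z$ of $\XX^*$, Brouwer's theorem then gives
$p_Z\in Z\cap RB^*$ such that $Vp_Z-x$ annihilates $Z$. By
monotonicity, $\pair{Vq-x}{q-p_Z}\geq0$ for every $q\in Z$. A weak$^*$
cluster point $p$ of the net $(p_Z)$ satisfies $\pair{Vq-x}{q-p}\geq0$
for every $q\in\XX^*$, and therefore $x=Vp\in\dom A$.
\end{proof}

The two halves combine into the following characterization.

\begin{theorem}
\label{t:3}
Suppose that $\XX$ is not reflexive and let $\omega$ be a modulus. Then
the following are equivalent:
\begin{enumerate}
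\item
\label{t:3i}
$\liminf_{t\downarrow0}\omega(t)/t^{2/5}=0$.
\item
\label{t:3ii}
For every surjective $\omega$-angle bounded operator
$A\colon\XX\to2^{\XX^*}$ and every $u^*\in\XX^*$, the sublevel sets of
$H_A(\cdot,u^*)$ are weakly compact.
\item
\label{t:3iii}
Every surjective $\omega$-angle bounded operator
$A\colon\XX\to2^{\XX^*}$ satisfies $\inte\dom A=\emp$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:3i}$\Rightarrow$\ref{t:3ii}: Theorem~\ref{t:2}\ref{t:2i}.

\ref{t:3ii}$\Rightarrow$\ref{t:3iii}: The last two implications in the
proof of Theorem~\ref{t:2} are valid for every modulus.

\ref{t:3iii}$\Rightarrow$\ref{t:3i}: If \ref{t:3i} fails, apply
Proposition~\ref{p:ex} to the closed unit ball of $\XX$.
\end{proof}

\section{Applications to warped resolvents and variational
inequalities}
\label{sec:7}

We return to the question of Section~\ref{sec:1}. For a kernel with a
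subcritical modulus, the existence of the point $z$ of
Proposition~\ref{p:CM} for a single suitable operator already implies
reflexivity.

\begin{proposition}
\label{p:warp}
Let $\omega$ be a subcritical modulus, let $\DD\subset\XX$, let
$W\colon\DD\to\XX^*$ be $\omega$-angle bounded, let
$A\colon\XX\to2^{\XX^*}$ be angle bounded, let $x\in\DD$, and let
$\gamma>0$. Suppose that $\inte(\DD\cap\dom A)\neq\emp$ and that
$J^W_{\gamma(A-u^*)}x\neq\emp$ for every $u^*\in\XX^*$. Then $\XX$ is
reflexive.
\end{proposition}
\begin{proof}
The identity in \eqref{e:warp} is algebraic, and it shows that
$W+\gamma A$ is surjective. It remains to apply
Example~\ref{ex:1}\ref{ex:1ii} and Theorem~\ref{t:2}\ref{t:2iii}.
\end{proof}

Monotone variational inequalities are classically solved by means of
weak compactness \cite{HS66}. The next result is a converse, which
reduces to James's theorem when $W=0$.

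\begin{proposition}
\label{p:vi}
Let $\omega$ be a subcritical modulus, let $C$ be a nonempty bounded
closed convex subset of $\XX$, and let $W\colon C\to\XX^*$ be bounded
and $\omega$-angle bounded. Suppose that
\begin{equation}
\label{e:vi}
(\forall u^*\in\XX^*)(\exists\,x\in C)(\forall y\in C)\quad
\pair{y-x}{Wx-u^*}\geq0.
\end{equation}
Then $C$ is weakly compact.
\end{proposition}
\begin{proof}
Condition \eqref{e:vi} means that $W+N_C$ is surjective, and $\gra W$
is a bounded subset of $\gra(W+N_C)$ whose projection is $C$. The
result follows from Example~\ref{ex:1}\ref{ex:1ii} and
Theorem~\ref{t:2}\ref{t:2ii}.
\end{proof}

\begin{example}
In Notation~\ref{n:B}, take $\Gamma=\NN$. By Lemma~\ref{l:B}, the
Lipschitzian operator $W=B$ on the simplex $C=\Sigma$ of $\ell^1$
admits the modulus $t\mapsto500t^{2/5}$. By Lemma~\ref{l:inv}, it
satisfies \eqref{e:vi}. Yet $\Sigma$ is not weakly compact, so that the
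exponent $2/5$ is also critical in Proposition~\ref{p:vi}.
\end{example}

\section{Conclusions and future directions}
\label{sec:8}

James's theorem does not require a potential. It holds for $3$
monotone operators, for angle bounded operators, and for
$\omega$-angle bounded operators exactly when $\omega$ is subcritical.
It fails for general $3^*$ monotone operators. We leave two questions
open:
\begin{itemize}
\item
In the proof of Proposition~\ref{p:key}, the concavity of $\omega$
serves only to pass from \eqref{e:sum} to \eqref{e:up}. We do not know
whether Theorem~\ref{t:3} is true for all continuous nondecreasing
functions $\omega$ which vanish at $0$.
\item
James's theorem is valid in complete locally convex spaces
\cite{Jam64}. Our proof of Theorem~\ref{t:1} uses the norm through
Ekeland's principle and local boundedness, and it would be interesting
to have a locally convex version of Theorem~\ref{t:2}.
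\end{itemize}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\small

\bibitem{Bal92}
K. Ball, Markov chains, Riesz transforms and Lipschitz maps,
\emph{Geom. Funct. Anal.}, vol. 2, pp. 137--172, 1992.

\bibitem{BB75}
H. Br\'ezis and F. E. Browder, Nonlinear integral equations and systems
of Hammerstein type, \emph{Adv. Math.}, vol. 18, pp. 115--147, 1975.

\bibitem{BH76}
H. Br\'ezis and A. Haraux, Image d'une somme d'op\'erateurs monotones
et applications, \emph{Israel J. Math.}, vol. 23, pp. 165--186, 1976.

\bibitem{BS74}
A. Brunel and L. Sucheston, On $B$-convex Banach spaces,
\emph{Math. Systems Theory}, vol. 7, pp. 294--299, 1974.

\bibitem{Car23}
G. Carlier, Fenchel--Young inequality with a remainder and applications
to convex duality and optimal transport, \emph{SIAM J. Optim.},
vol. 33, pp. 1463--1472, 2023.

\bibitem{CKS12}
B. Cascales, O. F. K. Kalenda, and J. Spurn\'y, A quantitative version
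of James's compactness theorem, \emph{Proc. Edinb. Math. Soc.},
vol. 55, pp. 369--386, 2012.

\bibitem{COR13}
B. Cascales, J. Orihuela, and M. Ruiz Gal\'an, Compactness, optimality,
and risk, in: \emph{Computational and Analytical Mathematics},
pp. 161--218. Springer, New York, 2013.

\bibitem{CM26}
P. L. Combettes and J. N. Mayrand, Lower bounds on the Haraux function,
\emph{J. Approx. Theory}, vol. 315, art. 106284, 2026.
arXiv:2508.15735.

\bibitem{DKNP13}
B. Deroin, V. Kleptsyn, A. Navas, and K. Parwani, Symmetric random
walks on $\mathrm{Homeo}^+(\RR)$, \emph{Ann. Probab.}, vol. 41,
pp. 2066--2089, 2013.

\bibitem{EHN81}
D. Eisenbud, U. Hirsch, and W. Neumann, Transverse foliations of
Seifert bundles and self homeomorphism of the circle,
\emph{Comment. Math. Helv.}, vol. 56, pp. 638--660, 1981.

\bibitem{Eke74}
I. Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.},
vol. 47, pp. 324--353, 1974.

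\bibitem{Gos72}
J.-P. Gossez, On the range of a coercive maximal monotone operator in a
nonreflexive Banach space, \emph{Proc. Amer. Math. Soc.}, vol. 35,
pp. 88--92, 1972.

\bibitem{Gro52}
A. Grothendieck, Crit\`eres de compacit\'e dans les espaces
fonctionnels g\'en\'eraux, \emph{Amer. J. Math.}, vol. 74,
pp. 168--186, 1952.

\bibitem{HS66}
P. Hartman and G. Stampacchia, On some non-linear elliptic
differential-functional equations, \emph{Acta Math.}, vol. 115,
pp. 271--310, 1966.

\bibitem{Jam64}
R. C. James, Weakly compact sets, \emph{Trans. Amer. Math. Soc.},
vol. 113, pp. 129--140, 1964.

\bibitem{Moo17}
W. B. Moors, Weak compactness of sublevel sets,
\emph{Proc. Amer. Math. Soc.}, vol. 145, pp. 3377--3379, 2017.

\bibitem{OR12}
J. Orihuela and M. Ruiz Gal\'an, A coercive James's weak compactness
theorem and nonlinear variational problems, \emph{Nonlinear Anal.},
vol. 75, pp. 598--611, 2012.

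\bibitem{Phe93}
R. R. Phelps, \emph{Convex Functions, Monotone Operators and
Differentiability}, 2nd ed. Springer, Berlin, 1993.

\bibitem{Pry66}
J. D. Pryce, Weak compactness in locally convex spaces,
\emph{Proc. Amer. Math. Soc.}, vol. 17, pp. 148--155, 1966.

\bibitem{SR13}
J. Saint Raymond, Weak compactness and variational characterization of
the convexity, \emph{Mediterr. J. Math.}, vol. 10, pp. 927--940, 2013.

\bibitem{Sim72}
S. Simons, A convergence theorem with boundary,
\emph{Pacific J. Math.}, vol. 40, pp. 703--708, 1972.

\bibitem{Tan79}
H. Tanaka, Stochastic differential equations with reflecting boundary
condition in convex regions, \emph{Hiroshima Math. J.}, vol. 9,
pp. 163--177, 1979.

\bibitem{Yang26}
W. Yang, Sharp lower bounds on the Haraux function beyond reflexivity,
arXiv:2608.13139, 2026.

\bibitem{Yao14}
L. Yao, Characterizations of ultramaximally monotone operators,
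arXiv:1401.7428, 2014.

\end{thebibliography}
\end{document}
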